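# The Wilks Phenomenon in Partially Linear Single-Index Models with a Weak Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $F$-type test for the linear coefficient of a partially linear single-index model when the link function may be nearly constant. Let $\mu_n$ be the sample size times the mean squared slope of the link, divided by the error variance, and let $N$ be the dimension of the smoother. For Gaussian data and a cosine series smoother, we show that the null limit is $\chi^2$ if and only if $\min(\mu_n,N^3/\mu_n)\to0$. The test is therefore valid for a constant link and for a strong link, but it rejects a true hypothesis with probability tending to one when $1\ll\mu_n\ll N^3$. We find the limit laws at both ends of this window and, up to logarithms, the growth rate of the statistic inside it. We then construct a statistic whose null limit is $\chi^2$ uniformly over bounded Lipschitz links, for general ultrahigh dimensional designs. In the Gaussian model of fixed dimension it is also efficient once $\mu_n$ exceeds a prescribed, arbitrarily slowly diverging sequence.

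## 1 Introduction

Likelihood ratio and $F$-type tests are attractive in semiparametric regression because their null limits are often free of nuisance parameters. This property is called the Wilks phenomenon. We examine it in the partially linear single-index model (PLSIM)
$$Y=\eta(\alpha_0^\top X)+\beta^\top Z+\epsilon, \tag{1.1}$$
where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $\|\alpha_0\|=1$ and the link $\eta$ is unknown. The dimension $q$ is fixed, while $p\ge3$ may grow with the sample size $n$.

Efficient estimation in (1.1) goes back to Carroll et al. (1997). Liang et al. (2010) developed profile least squares inference for fixed $p$, and Andresen (2014) analyzed profile series estimators of an index. For ultrahigh dimensional $X$, Cui, Guo and Zhang (2024) proved that an $F$-type statistic for $H_{01}:\beta=0$ has a $\chi^2_q$ null limit. Their information condition keeps the slope of $\eta$ away from zero in mean square. They also test, on the same data, whether $\eta$ is constant, in which case $\alpha_0$ is not identified. This raises a question. If the link might be constant or nearly so, can the test of $H_{01}$ be trusted?

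The literature on weak identification does not settle this. Andrews and Cheng (2012) treat parametric models, where the likelihood ratio statistic has a nonstandard but tight limit. Kaji (2021) gives a general semiparametric theory. Lee (2024) constructs tests for single-index models with nearly flat links, with the index specified by the null hypothesis. In our problem the weakly identified index is a nuisance parameter, fitted jointly with a smoother of growing dimension.

We give three results. First, in a Gaussian model we determine the null behavior of the profile series $F$-type statistic at every link strength. With the usual $N\asymp n^{1/5}$, its type I error tends to one for link amplitudes strictly between the orders $n^{-1/2}$ and $n^{-1/5}$. This can happen even when the support of $\alpha_0$ is recovered exactly. Second, we construct a test that is valid at all link strengths, without Gaussianity or a minimum signal condition. Third, we show that the new test can be efficient inside the window where the $F$-type test fails.

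Section 2 treats the $F$-type test and Section 3 the new test. Section 4 concludes, and the Appendix contains the proofs.

## 2 The profile least squares test under a weak link

Let $(X_i,Z_i,Y_i)$, $i\le n$, be a random sample from (1.1). Boldface denotes stacking over observations. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The functions
$$\psi_0=1,\qquad \psi_j(x)=\sqrt2\cos\{\pi j\Phi(x)\},\quad j\ge1,$$
form an orthonormal basis for that distribution. Let $B_\alpha$ be the $n\times N$ matrix with entries $n^{-1/2}\psi_j(\alpha^\top X_i)$, $0\le j<N$. Let $P_\alpha$ be the projection on its column space, and $M_\alpha=I-P_\alpha$. Define
$$\mathrm{RSS}_0=\min_\alpha\|M_\alpha\mathbf Y\|^2,\qquad \mathrm{RSS}_1=\min_{\alpha,\beta}\|M_\alpha(\mathbf Y-\mathbf Z\beta)\|^2,\qquad T_n=\frac{\mathrm{RSS}_0-\mathrm{RSS}_1}{\mathrm{RSS}_1/(n-q)},$$
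where $\alpha$ ranges over unit vectors with at most $s$ nonzero entries. The oracle statistic $T_n^O$ restricts $\alpha$ to vanish off the true support. The two coincide when $p=s$.

This is the statistic of Cui, Guo and Zhang (2024), with a series smoother in place of local linear regression and a sparsity constraint in place of the penalty. The dimension $N$ corresponds to their inverse bandwidth.

### 2.1 Theoretical results

Write $G=\alpha_0^\top X$. We use the following conditions.

- **(A1)** $X\sim N(0,I_p)$, and $\alpha_0$ is fixed with support $\{1,\dots,s\}$, where $s\ge3$ is fixed. Further, $Z=\Gamma X+V$ for a fixed $\Gamma$ whose columns after the $s$th vanish. The variables $X$, $V\sim N(0,\Sigma_V)$ and $\epsilon\sim N(0,\sigma^2)$ are independent, with fixed $\Sigma_V\succ0$ and $\sigma>0$.
- **(A2)** $\eta=\lambda_ng$ with $0\le\lambda_n=O(1)$. Here $g=\sum_jg_j\psi_j$ is fixed, $g_j=O(j^{-r})$ for every $r$, and $Eg'(G)^2=1$.
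- **(A3)** $N=\lfloor n^\kappa\rfloor$ for some $0<\kappa<1/4$.
- **(A4)** The quantities $\gamma=Eg'(G)$, $\Gamma\alpha_0$ and $\Xi=\Gamma(I-\alpha_0\alpha_0^\top)\Gamma^\top$ are nonzero.

Condition (A2) makes the smoothing bias negligible. Up to scaling, it allows any infinitely differentiable link that is constant on each tail. Condition (A4) is a generic form of dependence between $Z$ and $X$. Put
$$\mu_n=n\lambda_n^2/\sigma^2,\qquad e_N=\pi N^3/(6\sqrt3),\qquad \mathcal I=\Sigma_V+(1-\gamma^2)\Xi,$$
$$b(\alpha)=\gamma\Gamma(I-\alpha\alpha^\top)\alpha_0,\qquad \Omega(\alpha)=\Sigma_V+\Gamma(I-\alpha\alpha^\top)\Gamma^\top.$$
For a fixed nonconstant link, $\mathcal I/\sigma^2$ is the efficient information for $\beta$. We write $\chi^2_q(\cdot)$ for the noncentral chi-square law.

**Theorem 1.** *Suppose that (A1)–(A4) hold and $\beta=0$.*

*(i) If $\mu_n\to\mu\in[0,\infty)$, then $T_n^O$ converges in law to the mixture*
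$$\chi^2_q\big(\mu\,b(U)^\top\Omega(U)^{-1}b(U)\big),$$
*where $U$ is uniform on the unit sphere of $\mathbb R^s$.*

*(ii) If $\mu_n\to\infty$ and $\mu_n/N^3\to0$, then $T_n^O\to\infty$ in probability. With probability tending to one,*
$$\Delta_n/\log^5n\le T_n^O\le\Delta_n\log^2n,\qquad \Delta_n=\min\{\mu_n,\ N^{1/2},\ N^3/\mu_n\}.$$

*(iii) If $e_N/\mu_n\to\nu\in[0,\infty)$, then $T_n^O$ converges in law to $\sum_{j=1}^q(1+\nu\omega_j)\chi^2_{1,j}$. Here the $\chi^2_{1,j}$ are independent $\chi_1^2$ variables and the $\omega_j$ are the eigenvalues of $\gamma^2\mathcal I^{-1}\Xi$.*

*Consequently, $T_n^O$ converges in law to $\chi^2_q$ if and only if $\min(\mu_n,N^3/\mu_n)\to0$.*

The three regimes come from the fitted noise $\|P_\alpha\boldsymbol\epsilon\|^2$. For a flat link, its fluctuations select a direction that is asymptotically independent of the score for $\beta$. This preserves the $\chi^2$ limit. For a stronger link, its gradient, of order $N^{3/2}$, displaces the fitted index by $N^{3/2}/\mu_n$. The result is an omitted variable bias of $N^{3/2}/\sqrt{\mu_n}$ standard errors.

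The variance inflation in (iii) resembles that under many weak moments (Newey and Windmeijer, 2009) and small bandwidths (Cattaneo, Crump and Jansson, 2014). For $q=1$ and $\nu\omega_1=1$, a nominal 5% test has limiting size about 17%.

**Corollary 1.** *Suppose also that $\log p=O(N)$ and $\mu_n/N\to\infty$. With probability tending to one, both minimizers defining $T_n$ have exactly the support of $\alpha_0$, and $T_n=T_n^O$. Hence $T_n\to\infty$ in probability under $H_{01}$ when $N\ll\mu_n\ll N^3$.*

**Remark 1.** First rejecting a constant link gives no protection. Throughout regime (ii), least squares regression of $Y$ on the $s$ active covariates detects the link with probability tending to one, since its noncentrality is of order $\gamma^2\mu_n$.

## 3 Hypothesis testing uniformly over the link

### 3.1 The test statistic

We now allow general designs and diverging $s$. Fix $K_0$, and let $\mathcal F$ consist of the functions $x\mapsto\eta(\alpha^\top x)$, where $\alpha$ is an $s$-sparse unit vector and $\eta$ is $K_0$-Lipschitz with $|\eta|\le K_0$. Let $\mathcal F^+$ be $\mathcal F$ together with the $p$ coordinate functions. Set
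$$\delta_n^2=n^{-3/5}+s\log(pn)/n,\qquad a_n=\ell\sqrt{s\log p/n},$$
where $\ell=\ell_n$ diverges slowly.

Use $\lceil n/\ell\rceil$ observations as a pilot sample and the rest as the main sample. Denote the corresponding averages by $\mathbb E_1$ and $\mathbb E_2$. Let $\mathcal C$ be the set of $f\in\mathcal F$ such that
$$|\mathbb E_1(Y-f)h|\le\tfrac14\mathbb E_1h^2+\ell^2\delta_n^2\quad\text{for all }h\in\mathcal F-\mathcal F, \tag{3.1}$$
$$|\mathbb E_1(Y-f)h|\le a_n\quad\text{for all }h\in\mathcal F^+, \tag{3.2}$$
and choose $\tilde f\in\mathcal C$ using only the pilot sample.

In this section and its proofs, boldface refers to the main sample. Let $\mathcal D$ consist of the vectors $\mathbf f-\mathbf f^*$ with $f,f^*\in\mathcal C$, together with the standard basis vectors. Let $W$ minimize
$$\|W\|_F^2+\mathrm{pen}(W),\qquad \mathrm{pen}(W)=\ell^2\sup_{d\in\mathcal D}\|W^\top d\|^2,\qquad\text{subject to }W^\top\mathbf Z=\sqrt n\,I_q. \tag{3.3}$$
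With $\widehat{\mathcal I}=(W^\top W)^{-1}$, define
$$T_n^*=\frac{(\mathbf Y-\tilde{\mathbf f})^\top W\,\widehat{\mathcal I}\,W^\top(\mathbf Y-\tilde{\mathbf f})}{\mathbb E_2(Y-\tilde f)^2}.$$
Set $T_n^*=\infty$ if $\mathcal C$ is empty or $\mathbf Z$ has rank below $q$.

Choosing weights by balancing follows Javanmard and Montanari (2014) and Hirshberg and Wager (2021). Restricting a nuisance parameter to a preliminary confidence set follows Berger and Boos (1994) and Chaudhuri and Zivot (2011). The set is cut out in two norms here because (3.2) locates the index long before the link can be estimated in $L_2$.

### 3.2 Theoretical results

The distribution may vary with $n$, subject to the following conditions for a fixed $K$.

- **(B1)** $f_0=\eta(\alpha_0^\top\cdot)\in\mathcal F$. Given $(X,Z)$, the error has mean zero and constant variance $\sigma^2\ge1/K$, and $E(e^{\epsilon^2/K}\mid X,Z)\le2$.
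- **(B2)** $EXX^\top\preceq KI$, $E\|Z\|^4\le K$, and every coordinate of $X$ satisfies $Ee^{X_{(j)}^2/K}\le2$. With $V=Z-E(Z\mid X)$, we have $E(e^{\|V\|^2/K}\mid X)\le2$ and $\Sigma_V=EVV^\top\succeq I/K$.
- **(B3)** $\ell\to\infty$, $\ell\le\log n$ and $\ell^3\sqrt n\,\delta_n^2\to0$.

A sequence satisfying (B3) exists whenever $s\log(pn)=o(\sqrt n)$. No smoothness or sparsity of $E(Z\mid X)$ is required. Let $\mathcal G$ be the $\sigma$-field generated by the pilot sample and all covariates.

**Theorem 2.** *Suppose that (B1)–(B3) hold and $\|\beta\|=O(n^{-1/2})$. Given $\mathcal G$, the Kolmogorov distance between the law of $T_n^*$ and $\chi^2_q(n\beta^\top\widehat{\mathcal I}\beta/\sigma^2)$ tends to zero in probability. Moreover, $\widehat{\mathcal I}\succeq\Sigma_V-o_p(1)I_q$.*

Since the sequence of distributions is arbitrary, the null limit is $\chi^2_q$ uniformly over the model. The test also detects root-$n$ alternatives at every link strength.

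**Theorem 3.** *Suppose in addition that (A1) and (A2) hold, $\gamma\ne0$ and $\log p=O(n^{1/4})$. If $\mu_n/(\ell^6\log^2p)\to\infty$, then $\widehat{\mathcal I}\succeq\mathcal I-o_p(1)I_q$.*

Thus $T_n^*$ attains the noncentrality $n\beta^\top\mathcal I\beta/\sigma^2$ that Cui, Guo and Zhang (2024, Theorem 2) obtain when $\mu_n\asymp n$. For fixed $p$ it needs only $\mu_n\gg\ell^6$.

## 4 Conclusions and discussions

The Wilks phenomenon in the PLSIM is not monotone in the strength of the link. It holds at both extremes and fails on a polynomially wide window between them. Theorems 2 and 3 show that the failure comes from profiling, since valid and efficient inference remains possible inside the window.

Theorem 1 is proved for Gaussian data and a series smoother. We expect the threshold $\mu_n\asymp h^{-3}$ for local linear smoothing with bandwidth $h$, but have not proved it. The statistic $T_n^*$ requires bounds on the sparsity and the link, and a search over sparse directions. We make no claim that it can be computed efficiently.

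## Appendix: Technical Proofs

Until the proof of Theorem 2, take $\sigma=1$, assume $H_{01}$, and write $\mu=\mu_n$. For the oracle statistic, take $X\in\mathbb R^s$ and rotate so that $X=(G,X_\perp^\top)^\top$ and $\Gamma=(\Gamma_1,\Gamma_\perp)$.

Since $P_{-\alpha}=P_\alpha$, we measure distance by $\angle(\alpha,\alpha')=\arccos|\alpha^\top\alpha'|$ and use the smooth parametrization
$$\alpha_t=\big(\cos\|t\|,\ t^\top\sin\|t\|/\|t\|\big)^\top,\qquad t\in\mathbb R^{s-1},\quad\|t\|\le\pi/2.$$
Put $Q(\alpha)=\boldsymbol\epsilon^\top P_\alpha\boldsymbol\epsilon$, and write $Q(t)$, $B_t$, $P_t$, $M_t$ for the values at $\alpha_t$. The constants $c,C>0$ may change from line to line.

We use two standard bounds. Both concern polynomially many families, each indexed by a bounded parameter of fixed dimension and Lipschitz in it with a constant polynomial in $n$ and the covariates. Both follow from a union bound over a net of mesh $n^{-C}$.

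- **(U1)** Sample means of functions bounded by $A(1+\|X\|+\|Z\|)^C$, $A\ge1$, are uniformly within $O_p(An^{-1/2}\log^Cn)$ of their expectations. This uses truncation and Hoeffding's inequality.
- **(U2)** Let the vectors $v$ and symmetric matrices $A$ depend only on the covariates. By the Gaussian tail and Hanson–Wright inequalities, with probability tending to one we have uniformly
$$|v^\top\boldsymbol\epsilon|\le C\|v\|\sqrt{\log n}+n^{-1},\qquad |\boldsymbol\epsilon^\top A\boldsymbol\epsilon-\operatorname{tr}A|\le C\|A\|_F\sqrt{\log n}+C\|A\|\log n+n^{-1}.$$

**Lemma A.1.** *Let $r_n=1/(N\log n)$.*

*(a) $\sup_t|Q(t)-N|=O_p(\sqrt{N\log n})$, and $\sup_t\|\nabla^kQ(t)\|=O_p(N^{k+1/2}\sqrt{\log n})$ for $k=1,2$.*

*(b) Let $J$ depend only on the covariates, with $J^\top J$ converging in probability to a fixed matrix $\Lambda$. Then $\nabla Q(0)/(2\sqrt{e_N})$ and $J^\top\boldsymbol\epsilon$ converge jointly to independent $N(0,I)$ and $N(0,\Lambda)$ vectors.*

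*(c) With probability tending to one, $\operatorname{tr}(P_\alpha M_{\alpha'})\ge cN/\log^2n$ whenever $\angle(\alpha,\alpha')\ge r_n/4$.*

*Proof.* (a) Applying (U1) entrywise and using $\kappa<1/4$ gives
$$\sup_{\alpha,\alpha'}\|B_\alpha^\top B_{\alpha'}-EB_\alpha^\top B_{\alpha'}\|=o_p(1/N),\qquad EB_\alpha^\top B_\alpha=I. \tag{A.1}$$
For a unit vector $v$, write $\sum_{j<N}v_j\psi_j=F_v\circ\Phi$. Then $\|F_v^{(k)}\|_{L_2[0,1]}\le(\pi N)^k$. For $1\le k\le3$, a $k$th partial derivative in $t$ of $F_v\{\Phi(\alpha_t^\top X)\}$ is bounded by
$$C\varphi(\alpha_t^\top X)(1+\|X\|)^C\sum_{l\le k}\big|F_v^{(l)}\{\Phi(\alpha_t^\top X)\}\big|.$$
Conditioning on $\alpha_t^\top X$ shows that its second moment is $O(N^{2k})$. By (U1), $\|\partial^kB_t\|=O_p(N^k)$ uniformly. Differentiating $P=B(B^\top B)^{-1}B^\top$, we find that $\partial^kP_t$ has norm $O_p(N^k)$ and rank $O(N)$. Its trace is zero because $\operatorname{tr}P_t=N$. Now apply (U2).

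(b) Let a dot denote the derivative at $t=0$ in the direction $v$. The entries of $\dot B$ are $n^{-1/2}\psi_j'(G_i)v^\top X_{\perp i}$. Hence $EB^\top\dot B=0$, and (U1) gives $\|B^\top\dot B\|_F=o_p(1)$. By the Riemann–Lebesgue lemma,
$$E\psi_j'(G)^2\sim\pi^2j^2\int\varphi^3=\frac{\pi j^2}{2\sqrt3},$$
so $\|\dot B\|_F^2=e_N\{\|v\|^2+o_p(1)\}$. Now $\dot P$ is the sum of $M\dot B(B^\top B)^{-1}B^\top$ and its transpose, and these are orthogonal in the Frobenius inner product. Thus $A=\dot P/(2\sqrt{e_N})$ has trace zero, while $\|A\|\to0$ and $2\|A\|_F^2\to\|v\|^2$ in probability. Given the covariates,
$$E\exp(\boldsymbol\epsilon^\top A\boldsymbol\epsilon+w^\top J^\top\boldsymbol\epsilon)=\det(I-2A)^{-1/2}\exp\{\tfrac12w^\top J^\top(I-2A)^{-1}Jw\}.$$
This converges in probability to $\exp(\|v\|^2/2+w^\top\Lambda w/2)$, which proves (b).

(c) By (A.1), $\operatorname{tr}(P_\alpha P_{\alpha'})=\|EB_\alpha^\top B_{\alpha'}\|_F^2+o_p(1)$ uniformly. Let $G^+$ and $G^-$ be conditionally independent copies of $\alpha^\top X$ given $\alpha'^\top X$. Bessel's inequality yields
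$$N-\|EB_\alpha^\top B_{\alpha'}\|_F^2\ge\tfrac12E\sum_{j<N}\{\psi_j(G^+)-\psi_j(G^-)\}^2=4E\sum_{j<N}\sin^2(jx)\sin^2(jy),$$
where $x\pm y=\pi\Phi(G^\pm)$. The sum and difference of $G^\pm$ are independent, and the difference has variance $2\sin^2\angle(\alpha,\alpha')$. So with probability at least $c$, both $x\pm y$ lie in $[\pi/3,2\pi/3]$ and $|y|\ge c\angle(\alpha,\alpha')$. On this event, the sums over $j<N$ of $\cos2jx$ and $\cos2j(x\pm y)$ are bounded. Therefore
$$\sum_{j<N}\sin^2(jx)\sin^2(jy)=\tfrac12\sum_{j<N}\sin^2(jy)+O(1)\ge cN\min(1,N^2y^2)-C.\qquad\square$$

The next lemma excludes near ties between separated directions. Belloni, Fang and Shen (2024) give related bounds for Gaussian vectors. For the chi-square field $Q$ we perturb the noise, in the spirit of Chatterjee (2019), by stretching it along the best fitting subspace.

**Lemma A.2.** *For any nonrandom nonempty closed sets $S_n$ of unit vectors, with probability tending to one the set*
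$$\{\alpha\in S_n:\ Q(\alpha)\ge\max_{S_n}Q-\sqrt N/\log^4n\}$$
*has angular diameter at most $r_n$.*

*Proof.* Condition on covariates for which (A.1) and Lemma A.1(c) apply. Take an ordered net of $S_n$ of polynomial size, so fine that passing to the nearest net point changes $Q$ by $o_p(1)$ and the angle by $o(r_n)$. Let $a=a(\boldsymbol\epsilon)$ be the first maximizer of $Q$ on the net. Define
$$\Psi(\boldsymbol\epsilon)=\boldsymbol\epsilon+\tau P_a\boldsymbol\epsilon,\qquad\tau=1/(\sqrt N\log n).$$
Since $\|x+\tau y\|^2\le(1+\tau)(\|x\|^2+\tau\|y\|^2)$, every net point $a'$ satisfies
$$\|P_a\Psi(\boldsymbol\epsilon)\|^2-\|P_{a'}\Psi(\boldsymbol\epsilon)\|^2\ge(1+\tau)\{Q(a)-Q(a')+\tau\|M_{a'}P_a\boldsymbol\epsilon\|^2\}. \tag{A.2}$$
Hence $\Psi$ maps each level set of $a(\cdot)$ into itself. On that set it is linear with determinant $(1+\tau)^N$. In particular, $\Psi$ is injective.

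Let $\mathcal E$ be the set of $\boldsymbol\epsilon$ for which $Q(a)\le N+C\sqrt{N\log n}$ and $\|M_{a'}P_a\boldsymbol\epsilon\|^2\ge cN/\log^2n$ for all net points with $\angle(a,a')\ge r_n/4$. Lemma A.1 and (U2), applied to all the matrices $0\preceq P_\alpha M_{\alpha'}P_\alpha\preceq I$, give $\Pr(\mathcal E)\to1$. By a change of variables,
$$\Pr\{\boldsymbol\epsilon\in\Psi(\mathcal E)\}=E\big[1_{\mathcal E}(1+\tau)^Ne^{-(\tau+\tau^2/2)Q(a)}\big]\ge\Pr(\mathcal E)\,e^{-N\tau^2-2C\tau\sqrt{N\log n}}\to1.$$
On $\Psi(\mathcal E)$, (A.2) shows that every net point at angle at least $r_n/4$ from the maximizer falls short of the maximum by at least $c\sqrt N/\log^3n$. The claim follows. $\square$

We next rewrite the least squares criterion. Let $h_t(x)$ be the average of $\nabla_ug(\alpha_u^\top x)$ over the segment from $0$ to $t$, so that $g(\alpha_t^\top X)-g(G)=h_t(X)^\top t$. Define
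$$L_t=\binom{h_t(X)}{Z},\qquad\tilde L_t=L_t-E(L_t\mid\alpha_t^\top X),\qquad\Lambda_t=E\tilde L_t\tilde L_t^\top,\qquad\theta=\binom{\theta_1}{\theta_2}=\binom{\sqrt\mu\,t}{\sqrt n\,\beta},$$
and $J_t=n^{-1/2}M_t\mathbf L_t$, $\tilde J_t=n^{-1/2}\tilde{\mathbf L}_t$, $\xi_t=J_t^\top\boldsymbol\epsilon$.

By (A2), the first $N$ basis functions approximate $g$ uniformly to within any negative power of $n$. Thus $M_t(\mathbf Y-\mathbf Z\beta)=M_t\boldsymbol\epsilon-J_t\theta+O(n^{-5})$ uniformly. Up to $o_p(1)$, $\mathrm{RSS}_0$ and $\mathrm{RSS}_1$ are therefore the restricted and unrestricted minima of
$$R(t,\beta)=\|\boldsymbol\epsilon\|^2-Q(t)-2\xi_t^\top\theta+\|J_t\theta\|^2. \tag{A.3}$$

**Lemma A.3.** *Uniformly in $t$, $J_t^\top J_t=\Lambda_t+o_p(1)$ and $\xi_t=\tilde J_t^\top\boldsymbol\epsilon+o_p(1)$. The supremum norm and Lipschitz constant of $t\mapsto\tilde J_t^\top\boldsymbol\epsilon$ are $O_p(1)$. Moreover, $\theta^\top\Lambda_t\theta\ge c\|\theta\|^2$ for all $(t,\beta)$.*

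*Proof.* Let $l$ be a component of $L_t$, and $m(x)=E(l\mid\alpha_t^\top X=x)$. Gaussian conditioning gives $|m(x)|+|m'(x)|\le C(1+|x|)$. Clipping the argument of $m$ at $\pm\sqrt{\log N}$ changes it by $O(N^{-1/5})$ in $L_2$. The clipped function, composed with $\Phi^{-1}$, has derivative $O(\sqrt{N\log N})$, so its cosine tail has norm $O(\sqrt{\log N/N})$. Hence the vector $w$ with entries $w_j=El\psi_j(\alpha_t^\top X)$, $j<N$, satisfies $\|m-\sum_jw_j\psi_j\|_{L_2}=O(N^{-1/5})$.

Since $|\sum_jw_j\psi_j|\le C\sqrt N$, (U1) shows that $\|n^{-1/2}\mathbf m-B_tw\|$ and $\|n^{-1/2}B_t^\top\mathbf l-w\|$ are uniformly $O_p(N^{-1/5})$. With (A.1), this gives $\sup_t\|J_t-\tilde J_t\|=O_p(N^{-1/5})$. The first assertion follows from (U1) and (U2).

Each $t$-derivative of $\tilde L_t$, and hence of $\tilde J_t^\top\boldsymbol\epsilon$, has a uniformly bounded second moment. Sobolev's embedding gives the second assertion.

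Finally,
$$\tilde L_t^\top\theta=-\sqrt\mu\,[g(G)-E\{g(G)\mid\alpha_t^\top X\}]+\theta_2^\top\Gamma(I-\alpha_t\alpha_t^\top)X+\theta_2^\top V.$$
By Gaussian maximal correlation, the bracket has variance at least $\operatorname{Var}\{g(G)\}\sin^2\|t\|$. Since $V$ is independent of $X$, we get $\theta^\top\Lambda_t\theta\ge c\|\theta_2\|^2+(c\|\theta_1\|-C\|\theta_2\|)_+^2$, which proves the last assertion. $\square$

**Proof of Theorem 1.** The proof has four steps.

*Step 1: Reduction.* By (A.3) and the lemmas, $\mathrm{RSS}_1=\|\boldsymbol\epsilon\|^2+O_p(N)$. It therefore suffices to study $D_n=\min_tR(t,0)-\min_{t,\beta}R(t,\beta)$. Let $\tilde t$ and $\hat t$ attain the two minima, and put $F(t)=R(t,0)-\min_\beta R(t,\beta)$. Then
$$F(\tilde t)\le D_n\le F(\hat t). \tag{A.4}$$
The blocks of $\Lambda_t$ satisfy $\Lambda_{t,22}=\Omega(\alpha_t)$ and, by Stein's identity, $\Lambda_{t,21}t=-b(\alpha_t)$. Minimizing over $\beta$ gives, uniformly in $t$,
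$$F(t)=\big\|\{\Omega(\alpha_t)+o_p(1)\}^{-1/2}\{\xi_{t,2}+\sqrt\mu\,b(\alpha_t)+o_p(\sqrt\mu\,\|t\|)\}\big\|^2. \tag{A.5}$$
When a random criterion is rotation invariant in law, we select its optimizer after applying an independent uniform rotation, and then rotate back. The optimizer then has the same invariance.

*Step 2: Bounded $\mu$.* Let $H$ be the projection on the $s+q$ columns of $(\mathbf X,\mathbf V)$, and let $\alpha^\circ$ maximize $Q^\circ(\alpha)=\|P_\alpha(I-H)\boldsymbol\epsilon\|^2$. This direction is uniformly distributed. Given the covariates, it is independent of $H\boldsymbol\epsilon$. By (U2),
$$\sup_\alpha|Q^\circ(\alpha)-Q(\alpha)|\le2\|H\boldsymbol\epsilon\|\sup_\alpha\|HP_\alpha\boldsymbol\epsilon\|+\|H\boldsymbol\epsilon\|^2=O_p(\sqrt{\log n}).$$
Both $R(t,0)$ and $\min_\beta R(t,\beta)$ equal $\|\boldsymbol\epsilon\|^2-Q(t)+O_p(1)$ uniformly. By Lemma A.2, $\alpha_{\tilde t}$ and $\alpha_{\hat t}$ are within angle $r_n$ of $\alpha^\circ$ with probability tending to one.

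Next, $\xi_{t,2}=n^{-1/2}(\mathbf Z^\top-\Gamma\alpha_t\alpha_t^\top\mathbf X^\top)\boldsymbol\epsilon+o_p(1)$. Hence (A.4) and (A.5) give
$$D_n=\big\|\Omega(\alpha^\circ)^{-1/2}\{n^{-1/2}(\mathbf Z^\top-\Gamma\alpha^\circ\alpha^{\circ\top}\mathbf X^\top)H\boldsymbol\epsilon+\sqrt\mu\,b(\alpha^\circ)\}\big\|^2+o_p(1).$$
Given the covariates and $\alpha^\circ$, the first term in braces is centered normal with covariance $\Omega(\alpha^\circ)+o_p(1)$. This proves (i).

*Step 3: Divergence.* For the upper bound, (A.5) gives $D_n=O_p(\mu)$. Also,
$$D_n\le R(0,0)-\min R\le\sup_t\{Q(t)-Q(0)-c\mu\|t\|^2\}+O_p(1).$$
By Lemma A.1(a), the supremum is both $O_p(\sqrt{N\log n})$ and $O_p(N^3\log n/\mu)$. Thus $D_n=O_p(\Delta_n\log n)$.

For the lower bound, take any
$$1\le k_n=o\big(\min\{\mu,\ \sqrt N/\log^4n,\ N^3/\mu\}\big),\qquad\rho=\sqrt{k_n/\mu}\to0.$$
We claim that $\Pr(\|\tilde t\|\le\rho)\to0$. For each fixed $C_0\ge2$, (A.3) shows that on this event
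$$Q(\tilde t)\ge\max_{\|t\|\le C_0\rho}Q(t)-O_p(k_n). \tag{A.6}$$
By passing to subsequences, we may consider two cases.

If $\rho\le r_n$, Taylor's formula and Lemma A.1(a) give
$$\max_{\|t\|\le2\rho}Q-\max_{\|t\|\le\rho}Q\ge\rho N^{3/2}\{N^{-3/2}\|\nabla Q(0)\|-o_p(1)\}.$$
The term in braces has an almost surely positive limit in law, and $\rho N^{3/2}/k_n\to\infty$. By (A.6) with $C_0=2$, the claim follows.

If $\rho>r_n$, let $\mathcal E(a)$ be the event that all maximizers of $Q$ over the cap with center $a$ and radius $C_0\rho$ lie within $2\rho$ of $a$. Lemma A.2 and (A.6) give $\Pr(\|\tilde t\|\le\rho)\le\Pr\{\mathcal E(\alpha_0)\}+o(1)$.

The events $\mathcal E(a)$ and $\mathcal E(a')$ are disjoint when $5\rho\le\angle(a,a')\le(C_0-2)\rho$. Indeed, if both held, each cap would contain the maximizers of the other. The maxima would agree, and the first cap would have a maximizer at least $3\rho$ from $a$. These events are equally likely by rotation invariance. Spacing centers $5\rho$ apart on a geodesic gives $\Pr\{\mathcal E(\alpha_0)\}\le5/(C_0-2)$. Letting $C_0\to\infty$ proves the claim.

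Applying the claim to constant multiples of $k_n$, we obtain $\mu\|\tilde t\|^2/k_n\to\infty$ in probability. The process $R(\cdot,0)$ does not involve $Z$ and is rotation invariant in law. Thus $\tilde t=\vartheta u$, with $u$ uniform on the unit sphere of $\mathbb R^{s-1}$ and independent of $\vartheta=\|\tilde t\|$. Moreover,
$$b(\alpha_{\tilde t})=\gamma\sin\vartheta\,(\Gamma_1\sin\vartheta-\Gamma_\perp u\cos\vartheta).$$
By (A4) and $s\ge3$, we have $\Gamma_1\ne0$ and $\Gamma_\perp u$ has no atoms. So for each fixed $\vartheta\in[0,\pi/2]$ the last factor is almost surely nonzero. By compactness,
$$\lim_{x\downarrow0}\sup_\vartheta\Pr(\|\Gamma_1\sin\vartheta-\Gamma_\perp u\cos\vartheta\|\le x)=0.$$
Hence $\|b(\alpha_{\tilde t})\|/\|\tilde t\|$ is bounded away from zero in probability. By (A.4) and (A.5), $D_n/k_n\to\infty$ in probability. Taking $k_n=\max(1,\Delta_n/\log^5n)$ proves (ii).

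*Step 4: The upper boundary.* Here $\mu\ge cN^3$, so $Q(t)-Q(0)=\nabla Q(0)^\top t+o_p(\mu\|t\|^2)$ uniformly, and $z=\nabla Q(0)/(2\sqrt\mu)=O_p(1)$. Thus
$$R(t,\beta)-R(0,0)=-2\xi_t^\top\theta-2z^\top\theta_1+\theta^\top\Lambda_t\theta+o_p(\|\theta\|^2).$$
By Lemma A.3, both minimizers have $\theta=O_p(1)$ and $t=o_p(1)$. We may therefore replace $\xi_t$ by $\xi_0$ and $\Lambda_t$ by
$$\Lambda_0=\begin{pmatrix}I&\gamma\Gamma_\perp^\top\\ \gamma\Gamma_\perp&\Sigma_V+\Xi\end{pmatrix},$$
whose Schur complement is $\mathcal I$. Subtracting the minima of the two quadratics gives
$$D_n=S^\top\mathcal I^{-1}S+o_p(1),\qquad S=\xi_{0,2}-\gamma\Gamma_\perp(\xi_{0,1}+z).$$
By Lemma A.1(b), $S$ converges in law to $N(0,\mathcal I+\nu\gamma^2\Xi)$. This proves (iii).

Every subsequence has a further subsequence in one of the three regimes. Under (A4), the limit in (i) has mean above $q$ when $\mu>0$, and so does the limit in (iii) when $\nu>0$. This gives the final assertion. $\square$

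**Proof of Corollary 1.** There are at most $p^s$ supports of size $s$. Hence (U2) holds over all $s$-sparse $\alpha$ with $N$ in place of $\log n$. Hoeffding's inequality for sub-Gaussian variables likewise shows that the sample inner products among $\psi_j(\alpha^\top X)$, $g(G)$ and $Z$ have uniform error $O_p(\sqrt{N/n})=o_p(1/N)$.

An $\alpha$ with the wrong support has $\sin\angle(\alpha,\alpha_0)\ge\min_{j\le s}|\alpha_{0j}|$. Put $v=\lambda_ng(G)-\beta^\top Z$ and $A=\mu+n\|\beta\|^2$. Uniformly over such $\alpha$ and all $\beta$, the last argument in Lemma A.3 gives
$$\|M_\alpha\mathbf v\|^2\ge nE\operatorname{Var}(v\mid\alpha^\top X)-o_p(A)\ge\{c-o_p(1)\}A.$$
Also $Q(\alpha)=O_p(N)$ and $\boldsymbol\epsilon^\top M_\alpha\mathbf v=O_p(\sqrt{NA})$. Since $A\ge\mu\gg N$, every such residual sum of squares exceeds $\|\boldsymbol\epsilon\|^2+c\mu/2$ with probability tending to one. The value at $(\alpha_0,0)$ is at most $\|\boldsymbol\epsilon\|^2+o_p(1)$. $\square$

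In the remaining proofs, $E$ applied to a fitted function integrates over a new observation.

**Lemma A.4.** *Assume (B2) and (B3), and let $\xi$ satisfy $E(e^{\xi^2/C}\mid X)\le2$. Let $\mathbb E$ be an average over $m\in[n/\log n,n]$ observations, and put $\delta^2=n\delta_n^2/m$. Uniformly in $h\in\mathcal F-\mathcal F$ and $f,f^*\in\mathcal F$,*
$$|(\mathbb E-E)\xi h|+|(\mathbb E-E)h^2|\le Eh^2/20+O_p(\delta^2), \tag{A.7}$$
$$|(\mathbb E-E)\xi f|+|(\mathbb E-E)ff^*|=O_p(\sqrt{s\log p/m}). \tag{A.8}$$
*If $X\sim N(0,I_p)$, then (A.8) extends to $f^*\in\mathcal F^+$.*

*Proof.* On each support $\mathcal S$, approximate $\alpha$ to within $x/\sqrt s$ by a net point $\bar\alpha$. On $\{k-1\le|u|\le k\}$, $k\le\lceil1/x\rceil$, approximate the link to within $kx$, at an entropy cost of $C/(kx)$. Elsewhere approximate it by zero. This gives brackets, truncated at $\pm K_0$, of width at most
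$$Cx\,(1+|\bar\alpha^\top X|+\|X_{\mathcal S}\|/\sqrt s).$$
Their $L_2$ size is $O(x)$, as is their $L_4$ size for Gaussian $X$. The logarithm of their number is at most $Cx^{-1}\log(e/x)+Cs\log(p/x)$ for $x\le1$.

We use Lemma 3.4.3 of van der Vaart and Wellner (1996). Let $\|f\|_B^2=2E(e^{|f|}-1-|f|)$. For a class with $\|f\|_B\le r$, that lemma states
$$E\sup_f\sqrt m\,|(\mathbb E-E)f|\le C\mathcal J(r)\Big\{1+\frac{\mathcal J(r)}{r^2\sqrt m}\Big\},\qquad\mathcal J(r)=\int_0^r\sqrt{1+\log N_{[\,]}(x,\|\cdot\|_B)}\,dx.$$
For bounded $w(X)$, both $\|w\|_B$ and $\|\xi w\|_B$ are at most $C\|w\|_{L_2}$. For Gaussian $X$, also $\|X_{(j)}w\|_B\le C\|w\|_{L_4}$. All classes in the statement therefore inherit the entropy bound. Taking $r=C$ proves (A.8) and its extension.

For $\delta\le r\le C$ we have $\mathcal J(Cr)\le C\{\sqrt{r\log n}+r\sqrt{s\log(pn)}\}\le C\sqrt m\,\delta r$. So the supremum of the left side of (A.7) over $Eh^2\le r^2$ has mean at most $C\delta r$. By Markov's inequality, the left side exceeds $Eh^2/20$ somewhere on the shell $2^{j-1}\delta<\|h\|_{L_2}\le2^j\delta$ with probability at most $C2^{-j}$. Sum over $j>j_0$, use the mean bound on the remaining ball, and let $j_0$ be large. This proves (A.7). $\square$

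**Proof of Theorem 2.**

*Step 1: The confidence set.* We have $Y-f_0=\epsilon+\beta^\top Z$ and $\mathbb E_1(\beta^\top Z)^2=O_p(1/n)$. By (A.7) and $|xy|\le x^2/8+2y^2$,
$$|\mathbb E_1(Y-f_0)h|\le(\tfrac1{19}+\tfrac18)\mathbb E_1h^2+O_p(\ell\delta_n^2)$$
uniformly over $\mathcal F-\mathcal F$. Over $\mathcal F^+$, the left side is $O_p(a_n/\sqrt\ell)$, by (A.8) and Bernstein's inequality for $\epsilon X_{(j)}$ and $X_{(j)}^2$. Thus $\Pr(f_0\in\mathcal C)\to1$.

For $f,f^*\in\mathcal C$, applying (3.1) to both with $h=f-f^*$ gives $\mathbb E_1h^2\le4\ell^2\delta_n^2$. Now (A.7), used on each sample, yields
$$\sup_{f,f^*\in\mathcal C}\big\{E(f-f^*)^2+\|\mathbb E_2V(f-f^*)\|\big\}=O_p(\ell^2\delta_n^2)=o_p\{1/(\ell\sqrt n)\}. \tag{A.9}$$

*Step 2: The weights.* Let $S$ be a sub-Gaussian $q$-vector depending on $(X,Z)$, with $ESZ^\top=ESS^\top=\mathcal I_S\succeq cI$ and
$$\sup_{f,f^*\in\mathcal C}\|\mathbb E_2S(f-f^*)\|=o_p\{1/(\ell\sqrt n)\}. \tag{A.10}$$
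By (A.9), $S=V$ qualifies. The matrix $W_S=\sqrt n\,\mathbf S(\mathbf Z^\top\mathbf S)^{-1}$ is feasible in (3.3). It satisfies $W_S^\top W_S=\mathcal I_S^{-1}+o_p(1)$ and $\mathrm{pen}(W_S)=o_p(1)$. In particular, $\mathrm{pen}(W)=O_p(1)$.

For a unit vector $a$, the matrix $W(I-aa^\top)+W_Saa^\top$ is also feasible. By Pythagoras' theorem, its penalty is at most $\mathrm{pen}(W)+\mathrm{pen}(W_S)$. Optimality of $W$ then gives $\|Wa\|^2\le\|W_Sa\|^2+\mathrm{pen}(W_S)$. The constraint in (3.3) gives $W^\top W\succeq n(\mathbf Z^\top\mathbf Z)^{-1}$. Hence
$$\mathcal I_S-o_p(1)I_q\preceq\widehat{\mathcal I}\preceq\mathbf Z^\top\mathbf Z/n. \tag{A.11}$$

*Step 3: The limit law.* Write
$$W^\top(\mathbf Y-\tilde{\mathbf f})=W^\top\boldsymbol\epsilon+\sqrt n\,\beta+W^\top(\mathbf f_0-\tilde{\mathbf f}).$$
Since $\mathrm{pen}(W)=O_p(1)$, the last term and the largest row norm of $W$ are $O_p(1/\ell)$. The matrix $W$ is $\mathcal G$-measurable. By (A.11) and Lindeberg's theorem, $\widehat{\mathcal I}^{1/2}W^\top\boldsymbol\epsilon/\sigma$ is asymptotically $N(0,I_q)$ given $\mathcal G$. Finally, $\tilde f$ is independent of the main sample, so (A.9) gives $\mathbb E_2(Y-\tilde f)^2=\sigma^2+o_p(1)$. $\square$

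**Proof of Theorem 3.** Put
$$\zeta(x)=1-\gamma g'(x),\qquad S_0=\zeta(G)\,\Gamma(X-G\alpha_0),\qquad S=V+S_0.$$
Since $E\zeta(G)=E\zeta(G)^2=1-\gamma^2$, we have $ESZ^\top=ESS^\top=\mathcal I$. By (A.9) and (A.11), it suffices to verify (A.10) for $S_0$.

Truncate each component of $S_0$ at $\log n$. With probability tending to one this changes no sample value, and it changes the expectations by $o(1/n)$. Dividing by $\log n$ and applying (A.7) gives
$$\sup_{f,f^*\in\mathcal C}\|(\mathbb E_2-E)S_0(f-f^*)\|=O_p(\ell^2\delta_n^2\log n)=o_p\{1/(\ell\sqrt n)\}.$$
It remains to bound $ES_0f$ for $f\in\mathcal C$. By (3.2) and Lemma A.4,
$$\sup_{f\in\mathcal C,\ h\in\mathcal F^+}|E(f-f_0)h|=O_p(a_n). \tag{A.12}$$

Write $f=\eta_1(\alpha^\top\cdot)$ with $\alpha=\alpha_0\cos\vartheta+u\sin\vartheta$. Here $0\le\vartheta\le\pi/2$, and $u\perp\alpha_0$ is a unit vector supported on the union of the two supports. The $2s$-sparse unit vector $v=\alpha_0\sin\vartheta-u\cos\vartheta$ is orthogonal to $\alpha$. Thus $E(f_0-f)v^\top X=\lambda_n\gamma\sin\vartheta$, and (A.12) gives $\sin\vartheta=O_p(a_n/\lambda_n)=o_p(1)$ uniformly.

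Let $\chi(x)=x\zeta(x)-\zeta'(x)$. Gaussian integration by parts gives
$$ES_0f=\sin\vartheta\;\Gamma u\;E\{\zeta(G)\eta_1'(\alpha^\top X)\},\qquad E\chi(G)f=\cos\vartheta\;E\{\zeta(G)\eta_1'(\alpha^\top X)\}.$$
Also $E\chi(G)f_0=\lambda_nE\zeta(G)g'(G)=0$. Therefore
$$ES_0f=\tan\vartheta\;\Gamma u\;E\{\chi(G)(f-f_0)\}.$$
By (A2), $\chi(x)-x$ is bounded and Lipschitz. So $\chi(G)$ is a fixed linear combination of $s+1$ members of $\mathcal F^+$. A second use of (A.12) yields
$$\sqrt n\sup_{f\in\mathcal C}\|ES_0f\|=O_p(\sqrt n\,a_n^2/\lambda_n)=O_p(\ell^2\log p/\sqrt{\mu_n})=o_p(1/\ell).\qquad\square$$
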